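# Which Gaussian fields have their paths in a reproducing kernel Hilbert space? A majorizing measure theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a large class of Gaussian processes we show that the canonical metric alone decides whether some reproducing kernel Hilbert space (RKHS) contains the paths. Such a space exists if and only if some probability measure $m$ satisfies $\int_0^1 m(B(t,r))^{-1/2}\,dr<\infty$ at every point $t$. The index set is arbitrary, and the class contains all Gaussian free fields and all strongly locally nondeterministic fields. For free fields the corresponding estimates hold with universal constants. The special case of the Wiener process on an increasing sequence yields Paszkiewicz's theorem on almost everywhere convergent orthogonal series. On the way we show, for every Gaussian process, that if some RKHS contains the paths, then so does one built from posterior covariances. This also settles the question for kernels of Sobolev type on arbitrary bounded subsets of $\mathbb R^d$.

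**Mathematics Subject Classification.** Primary 60G15, 60G17; Secondary 46E22, 42C15.

## 1 Introduction

Let $X=(X_t)_{t\in T}$ be a centered Gaussian process on a complete probability space, with covariance function $k_X$ and associated RKHS $H_X$. We say that $X$ *has its paths in* an RKHS $H$ on $T$ if almost all paths of some version of $X$ belong to $H$. We write $H_X\ll H$ if $H_X\subset H$ and the embedding $J:H_X\to H$ is Hilbert–Schmidt. Extending work of Driscoll [8], Lukić and Beder [13, Theorem 7.4] proved the following.

**Theorem 1.1.** *If $H_X\ll H$, then $X$ has its paths in $H$. Otherwise, the paths of every version of $X$ belong to $H$ with probability zero.*

This theorem, like its recent extension to Banach spaces [12], concerns one given space. The question whether *any* suitable RKHS exists was studied by Steinwart [22]; see [11, 21] for earlier constructions and [20] for an early negative result on the Wiener process. Steinwart showed that if the paths lie in an RKHS with bounded kernel, then the natural map $I_{X,\nu}:H_X\to L_2(\nu)$ is nuclear for every finite measure $\nu$. This decides the question for several families that come with a reference measure and known spectral asymptotics. For example, if $H_X=H^s(T)$ and $T\subset\mathbb R^d$ is bounded with non-empty interior, then an RKHS containing the paths exists exactly if $s>d$.

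For the older question of bounded paths, there is an answer that needs no spectral information. By the majorizing measure theorem of Fernique and Talagrand [23], the paths are bounded if and only if some probability measure $m$ satisfies

$$\sup_{t\in T}\int_0^\infty\sqrt{\log\frac1{m(B(t,r))}}\,dr<\infty ,$$

where the balls refer to the canonical metric $d_X(s,t):=\|X_s-X_t\|_2$. The goal of this paper is a theorem of the same kind for RKHSs. The criterion turns out to be

$$\int_0^1\frac{dr}{\sqrt{m(B(t,r))}}<\infty,\qquad t\in T. \tag{1}$$

No metric criterion can be valid for all Gaussian processes, see Example 5.4. Our only assumption is a weak form of local nondeterminism: every finite set contains *one* point at which kriging from the other points is, up to a constant, no better than nearest neighbor prediction. It holds for all strongly locally nondeterministic fields. It also holds, with constant $\sqrt2$, for the free field of every electrical network, without any condition on degrees or volume growth.

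Condition (1) has a history. Its uniform version implies bounded paths for all processes whose increments are dominated in $L_2$ by the metric [24, 1]. The Sobolev-type inequality behind this result in [1] is close to our sufficiency statement. The difficult direction is necessity. For processes with orthogonal increments on subsets of the line, it is the theorem of Paszkiewicz [18], with a second proof by Bednorz [2]. That theorem identifies the coefficients for which all orthogonal series converge almost everywhere. We obtain it as the case in which the network is a half-line, and we do not use it in our proofs. We are not aware of an earlier necessity result for general networks or for locally nondeterministic fields.

Section 2 fixes the notation, and Section 3 contains the main results. Section 4 treats kernels of Sobolev type of every order, and Section 5 gives examples. All proofs are in Section 6.

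## 2 Preliminaries

Throughout, $T$ is a non-empty set and $\phi_t:=k_X(\cdot,t)\in H_X$. The map $\phi_t\mapsto X_t$ extends to a linear isometry, so $d_X(s,t)=\|\phi_s-\phi_t\|$. We write $\overline T$ for the closure of $\{\phi_t:t\in T\}$ in $H_X$, which is the completion of $(T,d_X)$. As in [22], a function $b\ge 0$ is an *envelope* of an RKHS with kernel $k$ if $k(t,t)\le b^2(t)$ for all $t$.

For finite $S\subset T$, let $P_S$ be the orthogonal projection onto $V_S:=\operatorname{span}\{\phi_s:s\in S\}$. The covariance of $X$ given $(X_s)_{s\in S}$ is $k_X^S(t,t'):=\langle\phi_t-P_S\phi_t,\phi_{t'}\rangle$. We compare two prediction errors,

$$\sigma(t|S):=\operatorname{dist}(\phi_t,V_S),\qquad \delta(t,S):=\operatorname{dist}\bigl(\phi_t,\{0\}\cup\{\phi_s:s\in S\}\bigr).$$

The first is the kriging error. The second is the error of the best among the predictors $0$ and $X_s$, $s\in S$. Clearly $\sigma\le\delta$.

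A *design* is a sequence $\mathcal S=(S_j)_{j\ge0}$ of finite sets $\emptyset=S_0\subset S_1\subset\dots\subset T$ whose cost $c(\mathcal S):=\sum_j2^{-j}|S_j|$ is finite. We put

$$D_{\mathcal S}(t):=\sum_{j\ge0}2^j\delta^2(t,S_j).$$

Finally, let $m$ be a Borel probability measure on a metric space, and let $\alpha>0$. With closed balls $B(x,r)$ we define

$$\Gamma^\alpha_m(x):=\int_0^1\frac{\alpha r^{\alpha-1}\,dr}{\sqrt{m(B(x,r))}}\in[1,\infty].$$

For measures on $H_X$ we abbreviate $\Gamma_m(t):=\Gamma_m^1(\phi_t)$. This is the integral in (1). Since the integral over $(0,r)$ is at least $r^\alpha m(B(x,r))^{-1/2}$, we have

$$\Gamma_m^\alpha(x)<\infty\quad\Longrightarrow\quad \lim_{r\to0}r^{-2\alpha}m(B(x,r))=\infty. \tag{2}$$

## 3 General Results

Our first result holds for all Gaussian processes. It shows that a single construction succeeds whenever any construction does, and that it loses only a constant factor in the envelope.

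**Theorem 3.1.** *Let $X$ be a centered Gaussian process on $T$.*

*i) Let $\mathcal S$ be a design with $\sum_j2^j\sigma^2(t|S_j)<\infty$ for all $t$. Then the RKHS $H_{\mathcal S}$ of the kernel*

$$k_{\mathcal S}:=\sum_{j\ge0}2^jk_X^{S_j}$$

*satisfies $H_X\ll H_{\mathcal S}$ and $\|J\|^2_{\rm HS}\le c(\mathcal S)$.*

*ii) Let $H$ be an RKHS with kernel $k$ and $H_X\ll H$, scaled so that $\|J\|_{\rm HS}\le1$. Then there is a design with $c(\mathcal S)\le8$ and $k_{\mathcal S}(t,t)\le16\,k(t,t)$ for all $t\in T$.*

To pass from kriging errors to distances, we need the following notion.

**Definition 3.2.** Let $\kappa\ge1$. We call $X$ *$\kappa$-nondeterministic* if every non-empty finite $F\subset T$ contains a point $t$ with

$$\delta(t,F\setminus\{t\})\le\kappa\,\sigma(t|F\setminus\{t\}). \tag{3}$$

We call $X$ *nondeterministic* if this holds for some $\kappa$.

The property passes to subsets of $T$. Strong local nondeterminism with respect to $d_X$ demands (3) for every $t\in F$, and its one-sided form on the line demands it for $t=\max F$. These notions go back to Berman [3] and Pitt [19]. They cover, for example, fractional Brownian motion on $\mathbb R^d$.

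There is a second, quite different source of examples. We call $k_X$ *attractive* if the following holds for every finite $F$ on which the $\phi_t$ are non-zero and distinct: the matrix $(k_X(s,t))_{s,t\in F}$ has an inverse whose off-diagonal entries are non-positive. If the row sums of these inverses are also non-negative, we call $k_X$ a *Green kernel*. The covariance of a Gaussian free field is a Green kernel, because the inverse is the Laplacian of the grounded network reduced to $F$. More generally, this is true for the Gaussian processes associated with transient symmetric Markov processes [15, Chapter 13].

**Theorem 3.3.** *If $k_X$ is a Green kernel, then $X$ is $\sqrt2$-nondeterministic. If $k_X$ is attractive and $k_X(t,t)=1$ for all $t$, then $X$ is $\sqrt3$-nondeterministic.*

Multiplying $X$ by a positive function does not affect the existence of an RKHS containing its paths. After normalization, the following main theorem therefore decides this question for all attractive kernels, too.

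**Theorem 3.4.** *Let $X$ be a nondeterministic centered Gaussian process on an arbitrary set $T$. Then the following statements are equivalent:*

*i) $X$ has its paths in some RKHS $H$.*

*ii) There is a design $\mathcal S$ with $D_{\mathcal S}(t)<\infty$ for all $t\in T$.*

*iii) There is a Borel probability measure $m$ on $\overline T$ with $\Gamma_m(t)<\infty$ for all $t\in T$.*

*They remain equivalent if we require a bounded kernel in i), a bounded $D_{\mathcal S}$ in ii), and bounded $k_X$ and $\Gamma_m$ in iii). Moreover, $H$ can be chosen with a given envelope $b$ if and only if $D_{\mathcal S}\le Cb^2$ for some design $\mathcal S$ and some constant $C$.*

*In all versions, the implications ii) ⇒ i) and iii) ⇒ i) hold without nondeterminism.*

For bounded kernels there is a quantitative form, which is informative even for finite $T$. With $\Delta:=\sup_t\|\phi_t\|$ we define

$$N(X):=\inf_H\|J\|_{\rm HS},\qquad R(X):=\sup_\nu\|I_{X,\nu}\|_{\rm nuc},\qquad M(X):=\inf_m\sup_{t\in T}\int_0^\Delta\frac{dr}{\sqrt{m(B(\phi_t,r))}}.$$

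Here $H$ runs through the RKHSs with envelope $1$ and $H_X\ll H$. The measures $\nu$ are the finitely supported probability measures on $T$, and the measures $m$ are the Borel probability measures on $\overline T$.

**Theorem 3.5.** *Every centered Gaussian process satisfies $R(X)\le N(X)\le46\,M(X)$. If $X$ is $\kappa$-nondeterministic, then also*

$$M(X)\le1408\,\kappa\,R(X).$$

The inequality $R\le N$ is the necessary condition of [22]. The relation between these two quantities belongs to the theory of $2$-summing operators [6]. The point of Theorem 3.5 is that both are determined by the metric. In particular, for the free field of any network they are determined, up to universal constants, by the effective resistances $d_X^2$.

As a consequence we obtain a comparison principle that reaches beyond Gaussian processes, together with its converse.

**Corollary 3.6.** *For nondeterministic $X$ the following statements are equivalent:*

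*i) $X$ has its paths in an RKHS with bounded kernel.*

*ii) Every square integrable process $Y$ with $\|Y_s-Y_t\|_2\le d_X(s,t)$ for all $s,t$ has a version whose paths are uniformly $d_X$-continuous and lie in an RKHS with bounded kernel.*

*iii) No centered process with covariance $k_X$ is almost surely unbounded on a countable subset of $T$.*

## 4 Results for Sobolev Spaces on Arbitrary Sets

Smooth processes are in general not nondeterministic. For kernels of Sobolev type, Theorem 3.1 nevertheless leads to a majorizing measure criterion in the Euclidean metric.

For $s>d/2$ and $T\subset\mathbb R^d$, let $H^s(T)$ be the space of restrictions of functions in $H^s(\mathbb R^d)$, with the quotient norm. Following [22], two RKHSs are *essentially equivalent* if they coincide as sets after a finite dimensional space has been added to each.

**Theorem 4.1.** *Let $T\subset\mathbb R^d$ be bounded, $s>d/2$, and $\alpha:=s-d/2$. Assume that $H_X$ is essentially equivalent to $H^s(T)$. Then $X$ has its paths in some RKHS if and only if there is a Borel probability measure $m$ on the Euclidean closure of $T$ with*

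$$\Gamma_m^\alpha(t)<\infty,\qquad t\in T,$$

*where the balls are Euclidean. If $k_X$ is bounded, then the RKHS can be chosen with bounded kernel if and only if $m$ can be chosen with $\Gamma_m^\alpha$ bounded on $T$.*

Away from the critical case, the answer is given by the packing dimension.

**Corollary 4.2.** *In the situation of Theorem 4.1, an RKHS containing the paths exists if $T$ has packing dimension less than $2s-d$. None exists if $T$ has positive $(2s-d)$-dimensional packing measure.*

For sets with non-empty interior, this is the condition $s>d$ of [22, Theorem 4.1]. For a Matérn kernel of order $\alpha$, the critical dimension is $2\alpha$, whatever the ambient dimension.

## 5 Some Examples

It is shown in [22] that no RKHS contains the paths of the Wiener process, the Brownian bridge, or the Ornstein–Uhlenbeck process. Our first example gives a common reason.

**Example 5.1.** Let $k_X$ be a Green kernel, and assume that $(T,d_X)$ has a connected subset of positive diameter. Then no RKHS contains the paths of $X$.

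The next example concerns orthogonal series.

**Example 5.2.** Let $T$ be a countable rooted tree with non-zero real coefficients $(a_v)_{v\in T}$. Write $u\le v$ if $u$ lies on the path from the root to $v$. Let $X_v:=\sum_{u\le v}a_ug_u$ with independent standard normal $g_u$. Then

$$\sup_{v\in T}\Bigl|\sum_{u\le v}a_u\varphi_u\Bigr|<\infty\quad\text{almost surely}$$

for *every* orthonormal system $(\varphi_u)$ on a probability space if and only if $k_X$ is bounded and $\Gamma_m$ is bounded for some $m$. In this case the series almost surely converges along all rays simultaneously. Otherwise, the supremum is almost surely infinite for some orthonormal system. For $T=\mathbb N$ this is Paszkiewicz's theorem [18].

At the critical dimension both answers occur.

**Example 5.3.** Let $\gamma>0$, and let $T\subset[0,1]$ be the symmetric Cantor set whose $n$-th generation consists of $2^n$ intervals of length $\ell_n:=2^{-n}(n+1)^{-\gamma}$. It is a null set of dimension one. The Wiener process restricted to $T$ has its paths in some RKHS if and only if $\gamma>2$.

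Finally, nondeterminism cannot be dropped from Theorem 3.4.

**Example 5.4.** On $[0,1]$ let $k_X(s,t):=\sum_{n\ge0}2^{-n}\cos(2^n(s-t))$. Then $d_X$ is bi-Lipschitz equivalent to the canonical metric of the Wiener process, but $X$ has its paths in an RKHS with bounded kernel.

## 6 Proofs

### 6.1 Two Elementary Facts

**Lemma 6.1.** *If $T=\bigcup_{n\ge1}T_n$ and each restriction $X_{|T_n}$ has its paths in an RKHS, then so does $X$.*

**Proof.** The property passes to subsets, so we may assume that the $T_n$ are disjoint. Scale the corresponding RKHSs $H_n$ so that their embeddings have Hilbert–Schmidt norm at most $2^{-n}$. The Hilbert sum $H:=\bigoplus_nH_n$ is an RKHS on $T$. The restriction maps from $H_X$ to the RKHS of $X_{|T_n}$ are contractions, and hence $H_X\ll H$. ∎

Let $\operatorname{vol}(x_1,\dots,x_n)$ be the square root of the Gram determinant of vectors in a Hilbert space. It equals the product of the distances of the $x_l$ from the span of their predecessors.

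**Lemma 6.2.** *Let $u_1,\dots,u_p$ be orthonormal and $\beta_1,\dots,\beta_p\in(0,1]$. Let $A$ be the operator with $Au_i=\beta_iu_i$ that is the identity on the orthogonal complement of the $u_i$. Then*

$$\beta_1\cdots\beta_p\operatorname{vol}(x_1,\dots,x_n)\le\operatorname{vol}(Ax_1,\dots,Ax_n)\le\prod_{l=1}^n\|Ax_l\|.$$

**Proof.** The second inequality is Hadamard's. For the first, it suffices by iteration to consider $p=1$ and linearly independent $x_l$. Let $P$ be the projection onto their span $V$. The squared ratio of the two volumes is $\det(PA^2|_V)=1-(1-\beta_1^2)\|Pu_1\|^2\ge\beta_1^2$. ∎

### 6.2 Proofs of Theorems 3.1 and 3.3

The next proposition is the key step. Bounding the length of a greedy selection by a determinant is a familiar device in approximation theory, see e.g. [5]. Here the tolerance depends on the point, and the logarithmic losses become summable over the levels $j$.

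**Proposition 6.3.** *Let $T'\subset T$, and let $(u_i)$ be an at most countable orthonormal system in $H_X$ whose closed span contains all $\phi_t$, $t\in T'$. Let $a_i>0$ satisfy $\sum_ia_i\le1$, and put $q(t):=\sum_iu_i^2(t)/a_i$.*

*i) There is a design in $T'$ of cost at most $8$ with $\sum_j2^j\sigma^2(t|S_j)\le16\,q(t)$ on $T'$.*

*ii) If $X$ is $\kappa$-nondeterministic, there is a design in $T'$ of cost at most $8$ with $D_{\mathcal S}\le64\kappa^2q$ on $T'$.*

**Proof.** For $j\ge0$, only finitely many $i$ satisfy $2^ja_i>1$. Let $A_j$ multiply these $u_i$ by $(2^ja_i)^{-1}$ and be the identity on their orthogonal complement. Put

$$\varepsilon_j(t):=\|A_j\phi_t\|,\qquad n_j:=\sum_i\max\{0,\log_2(2^ja_i)\}.$$

Note that $n_0=0$. For $a\in(0,1]$, splitting at the first $j$ with $2^ja>1$ gives

$$\sum_{j\ge0}2^j\min\{1,(2^ja)^{-2}\}\le\frac4a,\qquad\sum_{j\ge0}2^{-j}\max\{0,\log_2(2^ja)\}\le a\sum_{l\ge0}\frac{l+1}{2^l}=4a.$$

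Consequently,

$$\sum_j2^j\varepsilon_j^2(t)\le4q(t)\quad(t\in T'),\qquad\sum_j2^{-j}n_j\le4. \tag{4}$$

Fix $j$ and write $\varepsilon:=\varepsilon_j$. Suppose that $t_1,\dots,t_n\in T'$ satisfy

$$\sigma(t_l|\{t_1,\dots,t_{l-1}\})>2\varepsilon(t_l),\qquad l=1,\dots,n. \tag{5}$$

Then $v:=\operatorname{vol}(\phi_{t_1},\dots,\phi_{t_n})$ is positive, and Lemma 6.2 yields $v\ge2^n\prod_l\varepsilon(t_l)\ge2^{n-n_j}v$. Hence (5) implies $n\le n_j$.

*i)* Let $F_j$ consist of the points of a sequence that satisfies (5) and cannot be extended. Then $|F_j|\le n_j$ and $\sigma(t|F_j)\le2\varepsilon_j(t)$ for all $t\in T'$. By (4), the sets $S_j:=F_0\cup\dots\cup F_j$ form a design of cost at most $2\sum_j2^{-j}n_j\le8$ with the required property.

*ii)* Call a finite $F\subset T'$ *separated* if $\delta(t,F\setminus\{t\})>2\kappa\varepsilon(t)$ for all $t\in F$. Subsets of separated sets are separated. Remove the points of a separated $F$ one at a time, always choosing one that satisfies (3) for the remaining set. In reverse order they satisfy (5). Thus every separated set has at most $n_j$ elements.

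We now select points $t_1,t_2,\dots$ from the decreasing sets

$$U_l:=\{t\in T':\delta(t,\{t_1,\dots,t_{l-1}\})>4\kappa\varepsilon(t)\}.$$

First we check that $\varepsilon$ is bounded away from zero on $U_1=\{t\in T':\|\phi_t\|>4\kappa\varepsilon(t)\}$. Since $\varepsilon(t)\ge2^{-j}\|\phi_t\|$, there would otherwise be an infinite sequence $(s_l)$ in $U_1$ with $0<\|\phi_{s_{l+1}}\|\le\frac12\|\phi_{s_l}\|$. For $l'\ne l$ we would have $d_X(s_l,s_{l'})\ge\frac12\|\phi_{s_l}\|>2\kappa\varepsilon(s_l)$. This gives arbitrarily large separated sets, which is impossible.

As long as $U_l\ne\emptyset$, we can therefore choose $t_l\in U_l$ with $\varepsilon(t_l)\le2\inf_{U_l}\varepsilon$. For $l'<l$ we have $\varepsilon(t_{l'})\le2\varepsilon(t_l)$, and so

$$d_X(t_l,t_{l'})>4\kappa\varepsilon(t_l)\ge2\kappa\max\{\varepsilon(t_l),\varepsilon(t_{l'})\}.$$

Since the selected points also lie in $U_1$, they form a separated set. The procedure thus stops with a set $F_j$ satisfying $|F_j|\le n_j$ and $\delta(t,F_j)\le4\kappa\varepsilon_j(t)$ for all $t\in T'$. We conclude as in i). ∎

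To apply the proposition, suppose that $H_X\ll H$, and let $k$ be the kernel of $H$. Since $J$ is injective, $H_X$ has an at most countable orthonormal basis $(u_i)$ of eigenvectors of $J^*J$, with eigenvalues $a_i>0$. The functions $a_i^{-1/2}u_i$ are orthonormal in $H$. Together with Bessel's inequality for $k(\cdot,t)$, we get

$$\sum_ia_i=\|J\|_{\rm HS}^2,\qquad q(t)=\sum_i\frac{u_i^2(t)}{a_i}\le k(t,t). \tag{6}$$

**Proof of Theorem 3.1.** Part ii) follows from (6) and Proposition 6.3 i).

For i), put $Q_i:=P_{S_i}-P_{S_{i-1}}$ for $i\ge1$. Since $\sigma(t|S_j)\to0$ for every $t$, these projections sum to the identity of $H_X$. Hence

$$k_{\mathcal S}(t,t')=\sum_{i\ge1}(2^i-1)\langle Q_i\phi_t,\phi_{t'}\rangle.$$

So $\Phi(t):=\sum_i(2^i-1)^{1/2}Q_i\phi_t$ is a feature map of $k_{\mathcal S}$, and $Uh:=\langle h,\Phi(\cdot)\rangle$ defines a contraction $H_X\to H_{\mathcal S}$. For $A:=\sum_i(2^i-1)^{-1/2}Q_i$ we have $UAh=h$ as functions on $T$. Therefore $H_X\subset H_{\mathcal S}$ and

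$$\|J\|_{\rm HS}^2\le\|A\|_{\rm HS}^2\le\sum_{i\ge1}2^{1-i}\bigl(|S_i|-|S_{i-1}|\bigr)=c(\mathcal S).\qquad∎$$

The next proof uses Foster's identity [10], which also plays a role in the analysis of free fields in [7].

**Proof of Theorem 3.3.** Fix $F$ and write $\delta_t:=\delta(t,F\setminus\{t\})$. If some $\delta_t$ vanishes, then (3) holds. Otherwise, the covariance matrix $K$ on $F$ has an inverse $L$, and $L_{tt}=\sigma(t|F\setminus\{t\})^{-2}$. It suffices to bound the average of the numbers $L_{tt}\delta_t^2$ by $2$, respectively $3$.

Put $c_{st}:=-L_{st}\ge0$ for $s\ne t$, and let $p_t$ be the row sums of $L$. Then $L_{tt}=p_t+\sum_{s\ne t}c_{st}$, and

$$|F|=\operatorname{tr}(LK)=\sum_tp_tK_{tt}+\frac12\sum_t\sum_{s\ne t}c_{st}\,d_X^2(s,t). \tag{7}$$

For a Green kernel we have $p_t\ge0$. Since $K_{tt}\ge\delta_t^2$ and $d_X(s,t)\ge\delta_t$, the right-hand side is at least $\frac12\sum_tL_{tt}\delta_t^2$.

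In the second case, $\sum_tp_tK_{tt}=\sum_{s,t}L_{st}\ge0$, so the double sum in (7) is at most $2|F|$. Moreover, $(LK)_{tt}=1$ and $K_{st}\le1$ give $L_{tt}\le1+\sum_{s\ne t}c_{st}$. As $\delta_t\le1$, we obtain $\sum_tL_{tt}\delta_t^2\le|F|+2|F|$. ∎

### 6.3 Designs and Majorizing Measures

In this subsection, $(Z,\varrho)$ is a complete metric space and $\alpha>0$. Given a Borel probability measure $m$ on $Z$, we use radii modeled on the adaptive partitions of Birman and Solomyak [4]. Put

$$\psi_x(r):=r^\alpha\sqrt{m(B(x,r))},\qquad r_j(x):=\min\bigl\{1,\inf\{r>0:\psi_x(r)\ge2^{-j}\}\bigr\},\quad j\ge0.$$

The function $\psi_x$ is non-decreasing and right-continuous. So for $0<r<1$ we have $r<r_j(x)$ if and only if $\psi_x(r)<2^{-j}$. Moreover, $r_j\ge2^{-j/\alpha}$, and $r_j$ is $1$-Lipschitz because $B(x,r)\subset B(y,r+\varrho(x,y))$.

For $r<1$ we have $\psi_x(r)<1$. Hence the sum of $2^j$ over all $j\ge0$ with $\psi_x(r)<2^{-j}$ lies between $1/(2\psi_x(r))$ and $2/\psi_x(r)$. Integration against $2\alpha r^{2\alpha-1}dr$ over $(0,1)$ gives

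$$\Gamma_m^\alpha(x)\le\sum_{j\ge0}2^jr_j^{2\alpha}(x)\le4\Gamma_m^\alpha(x). \tag{8}$$

**Lemma 6.4.** *For all finite sets $F_0,F_1,\ldots\subset Z$ and every finitely supported probability measure $\nu$ on $Z$, we have*

$$\int\Gamma_\nu^\alpha\,d\nu\le16^\alpha\sum_{j\ge0}\Bigl(2^{-j}|F_j|+2^j\int\min\{1,\varrho(x,F_j)\}^{2\alpha}\,d\nu(x)\Bigr).$$

**Proof.** We use the radii of $m=\nu$. For $y\in F_j$ let $E_y:=\{x:4\varrho(x,y)<r_j(x)\}$. On $E_y$, the Lipschitz property gives $r_j(x)\le\frac43r_j(y)$. Hence $E_y\subset B(y,r_j(y)/3)$, and this ball has measure at most $4^{-j}(r_j(y)/3)^{-2\alpha}$. It follows that

$$\int_{E_y}r_j^{2\alpha}\,d\nu\le16^\alpha4^{-j}.$$

Outside all $E_y$ we have $r_j(x)\le4\min\{1,\varrho(x,F_j)\}$. Now sum over $y$ and $j$ and use (8). ∎

The following minimax step is a standard idea due to Fernique, which is also used in [2].

**Lemma 6.5.** *Let $\emptyset\ne E\subset Z$, and assume that $\int\Gamma_\nu^\alpha d\nu\le C<\infty$ for all finitely supported probability measures $\nu$ on $E$. Then there is a Borel probability measure $m$ on the closure $\overline E$ with $\Gamma_m^\alpha\le C$ on $E$.*

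**Proof.** Suppose $E$ contains $n$ points with mutual distances greater than $r\in(0,1]$. Their uniform distribution shows $r^\alpha\sqrt n\le C$. So $\overline E$ is compact, and the set $\mathcal P$ of Borel probability measures on it is weakly compact and metrizable.

For $\eta>0$, define $\Gamma_{m,\eta}$ like $\Gamma_m^\alpha$, with $m(B(x,r))+\eta$ in place of $m(B(x,r))$. The real-valued function $(m,\nu)\mapsto\int\Gamma_{m,\eta}\,d\nu$ is affine in $\nu$ and convex in $m$. It is lower semicontinuous in $m$ by the portmanteau theorem and Fatou's lemma. The minimax theorem [9] therefore gives

$$\min_{m\in\mathcal P}\sup_\nu\int\Gamma_{m,\eta}\,d\nu=\sup_\nu\min_{m\in\mathcal P}\int\Gamma_{m,\eta}\,d\nu\le C,$$

where the inequality follows by choosing $m=\nu$. The sets $\{m:\Gamma_{m,\eta}\le C\text{ on }E\}$ are thus non-empty and compact, and they decrease as $\eta\downarrow0$. By monotone convergence, every $m$ in their intersection has the required property. ∎

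**Lemma 6.6.** *Let $E$ be a subset of the closed unit ball of a Hilbert space $Z$, and let $m$ be a Borel probability measure on $Z$ with $\Gamma_m^1\le C<\infty$ on $E$. Then there are finite sets $F_j\subset E$ with $F_0=\emptyset$ and*

$$\sum_j2^{-j}|F_j|\le16C,\qquad\sum_j2^j\varrho^2(x,F_j\cup\{0\})\le64C\quad(x\in E).$$

**Proof.** Fix $j$. As long as

$$U_l:=\{x\in E:\varrho(x,\{0,y_1,\dots,y_{l-1}\})>4r_j(x)\}$$

is non-empty, choose $y_l\in U_l$ with $r_j(y_l)\le2\inf_{U_l}r_j$. Since $\|y_l\|\le1$, we have $r_j(y_l)<1/4$. Hence

$$r_j^2(y_l)\,m\bigl(B(y_l,r_j(y_l))\bigr)\ge4^{-j}. \tag{9}$$

For $l'<l$ we have $\varrho(y_l,y_{l'})>4r_j(y_l)\ge r_j(y_l)+r_j(y_{l'})$, so these balls are disjoint. The procedure therefore stops with a finite set $F_j$, and $F_0=\emptyset$ because $r_0=1$. As $\varrho(x,F_j\cup\{0\})\le4r_j(x)$ on $E$, the second estimate follows from (8).

For the first estimate, we claim that

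$$y\in F_j,\quad x\in E,\quad\varrho(x,y)\le2r_j(y)\quad\Longrightarrow\quad r_j(y)\le2r_j(x). \tag{10}$$

Let $y=y_l$. If $x\in U_l$, the claim follows from the choice of $y_l$. Otherwise,

$$4r_j(x)\ge\varrho(x,\{0,y_1,\dots,y_{l-1}\})>4r_j(y)-2r_j(y).$$

This proves (10). Now (9) gives, for every $n$,

$$\sum_{j\le n}2^{-j}|F_j|\le\int\sum_{j\le n}\sum_{y\in F_j}2^jr_j^2(y)\,\mathbf 1_{B(y,r_j(y))}(z)\,dm(z).$$

Fix $z$ at which the integrand is non-zero. For each $j$ at most one center $y$ contributes. Let $x$ be a contributing center closest to $z$. Every contributing pair $(j,y)$ then satisfies $\varrho(x,y)\le2\varrho(z,y)\le2r_j(y)$. By (10) and (8), the integrand is at most $4\sum_j2^jr_j^2(x)\le16C$. ∎

### 6.4 Proofs of Theorems 3.4 and 3.5 and their Corollary

Let $\mathcal S$ be a design, and let $\nu$ be a finitely supported probability measure on $T$, identified with its image in $H_X$. Lemma 6.4 with $F_j:=\{0\}\cup\{\phi_s:s\in S_j\}$ gives

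$$\int\Gamma_\nu\,d\nu\le16\Bigl(c(\mathcal S)+2+\int D_{\mathcal S}\,d\nu\Bigr). \tag{11}$$

**Proof of Theorem 3.4.** *i) ⇒ ii).* By Theorem 1.1 we have $H_X\ll H$. After multiplying the kernel $k$ of $H$ by a constant, we have $\|J\|_{\rm HS}\le1$. Then (6) and Proposition 6.3 ii) give a design with $D_{\mathcal S}(t)\le64\kappa^2k(t,t)$.

*ii) ⇒ i).* This follows from Theorem 3.1 i), since $k_{\mathcal S}(t,t)\le D_{\mathcal S}(t)$. These two pointwise estimates also prove the bounded version of the equivalence and the assertion on envelopes.

*ii) ⇒ iii).* Let $T_n:=\{D_{\mathcal S}\le n\}$. By (11) and Lemma 6.5, there are probability measures $m_n$ on $\overline T$ with $\Gamma_{m_n}$ bounded on $T_n$. Take $m:=\sum_{n\ge1}2^{-n}m_n$. If $D_{\mathcal S}$ is bounded, then $T=T_n$ for some $n$, and $k_X(t,t)\le D_{\mathcal S}(t)$ is bounded, too.

*iii) ⇒ i).* Let $T_n:=\{t:\Gamma_m(t)\le n,\ \|\phi_t\|\le n\}$. Lemma 6.6 applies with $C=n$ to $E:=\{\phi_t/n:t\in T_n\}$ and the image of $m$ under $x\mapsto x/n$. Choose one index for each point of each $F_j$ and form successive unions. This gives a design in $T_n$ with $D_{\mathcal S}$ bounded on $T_n$. By Theorem 3.1 i), $X_{|T_n}$ has its paths in an RKHS with bounded kernel. In the bounded case $T=T_n$ for some $n$, and in general we apply Lemma 6.1. ∎

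For a probability measure $\nu$ with finite support $F$, let

$$C_\nu:=\sum_{t\in F}\nu(\{t\})\,\phi_t\otimes\phi_t=I_{X,\nu}^*I_{X,\nu}.$$

This operator is positive definite on $V_F$, and $R_\nu:=\operatorname{tr}C_\nu^{1/2}=\|I_{X,\nu}\|_{\rm nuc}$.

**Proof of Theorem 3.5.** All three quantities are homogeneous in $X$. If $H$ has envelope $1$, then $H\to L_2(\nu)$ has Hilbert–Schmidt norm at most $1$. Factoring $I_{X,\nu}$ through $H$, as in [22], gives $R(X)\le N(X)$. Dirac measures show $\Delta\le R(X)$, and clearly $\Delta\le M(X)$. So we may assume $0<\Delta<\infty$.

For the second inequality, scale to $\Delta=1$ and suppose $\Gamma_m\le C$ on $T$. Lemma 6.6 gives a design with $c(\mathcal S)\le32C$ and $D_{\mathcal S}\le64C$. The RKHS of $k_{\mathcal S}/(64C)$ has envelope $1$. By Theorem 3.1 i), its embedding satisfies $\|J\|_{\rm HS}^2\le32C\cdot64C\le(46C)^2$.

For the last inequality, we may assume $R(X)<\infty$ and scale to $R(X)=1/(8\kappa)$. Then $\Delta\le1$. Let $\nu$ have finite support $F$. Let $(u_i)$ be an orthonormal basis of $V_F$ consisting of eigenvectors of $C_\nu$, with eigenvalues $\mu_i$, and put $a_i:=\sqrt{\mu_i}/R_\nu$. Since $\int u_i^2\,d\nu=\mu_i$, we have $\int q\,d\nu=R_\nu^2$. Proposition 6.3 ii) with $T'=F$ gives a design with

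$$c(\mathcal S)\le8,\qquad\int D_{\mathcal S}\,d\nu\le64\kappa^2R_\nu^2\le1.$$

By (11), $\int\Gamma_\nu\,d\nu\le176$. Lemma 6.5 now yields $M(X)\le176=1408\,\kappa R(X)$. ∎

**Proof of Corollary 3.6.** *i) ⇒ ii).* Theorem 3.4 shows that $k_X$ is bounded and provides $m$ with bounded $\Gamma_m$. The kernel $k_Y(s,t):=\mathbb E(Y_sY_t)$ is then bounded as well. The map $\phi_t\mapsto k_Y(\cdot,t)$ extends to a $1$-Lipschitz map on $\overline T$, and passing to the image of $m$ does not increase the integrals (1). We apply iii) ⇒ i) of Theorem 3.4 to a Gaussian process with covariance $k_Y$. This gives an RKHS $H$ with bounded kernel and $H_Y\ll H$.

Choose $u_i\in H_Y$ and $a_i$ as in (6). There are orthonormal random variables $\xi_i$ with $Y_t=\sum_i\xi_iu_i(t)$ in $L_2$. The $u_i$ are orthogonal in $H$ with $\|u_i\|_H^2=a_i$, and $\mathbb E\sum_ia_i\xi_i^2<\infty$. Hence $\sum_i\xi_iu_i$ almost surely converges in $H$, and thus uniformly on $T$. Since each $u_i$ is Lipschitz with respect to $d_X$, the sum is the required version.

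*ii) ⇒ iii).* Two versions almost surely coincide on any given countable set.

*iii) ⇒ i).* If i) fails, then $N(X)=\infty$, and Theorem 3.5 gives $R(X)=\infty$. For each $n\ge1$, choose a finite set carrying a probability measure with $R_\nu\ge4^n$. Let $\nu_n$ maximize $R_\nu$ among the probability measures on that set. Denote its support by $F_n$, and write $C_n:=C_{\nu_n}$ and $R_n:=R_{\nu_n}$.

As a function of positive weights on $F_n$, the quantity $R_\nu$ is differentiable, with partial derivatives $\frac12\langle C_\nu^{-1/2}\phi_t,\phi_t\rangle$. Here inverses are taken on $V_{F_n}$. At the maximizer these derivatives coincide, and averaging with respect to $\nu_n$ shows

$$\langle C_n^{-1/2}\phi_t,\phi_t\rangle=R_n,\qquad t\in F_n.$$

Let $\tau_n$ have law $\nu_n$, let $g_n$ be standard normal, and let $G^{(n)}$ be a centered Gaussian process with covariance $k_X^{F_n}$, all independent. The random function $\zeta_n:=C_n^{-1/2}\phi_{\tau_n}$ satisfies $\mathbb E(\zeta_n\otimes\zeta_n)=P_{F_n}$ and $\zeta_n(\tau_n)=R_n$. Thus $g_n\zeta_n+G^{(n)}$ is centered with covariance $k_X$, and so is

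$$Y_t:=\sum_{n\ge1}2^{-n/2}\bigl(g_n\zeta_n(t)+G_t^{(n)}\bigr).$$

For each $t$, the series converges almost surely and in $L_2$. Conditionally on everything except $g_n$, the variable $Y_{\tau_n}$ is normal with standard deviation $2^{-n/2}R_n\ge2^n$. Hence $\mathrm P(|Y_{\tau_n}|\le n)\le n2^{-n}$. By the Borel–Cantelli lemma, $Y$ is almost surely unbounded on $\bigcup_nF_n$. ∎

### 6.5 Proofs Related to Sobolev Spaces

**Proof of Theorem 4.1.** By [22, Theorem 3.8], if $H_1$ and $H_2$ are essentially equivalent and $H_1\ll H$, then $H_2\ll H'$ for some RKHS $H'\subset H_2+H$. We may therefore assume $H_X=H^s(T)$. Below, $C$ denotes constants depending only on $s$ and $d$.

*Necessity.* Fix a smooth function $\chi$ supported in the open unit ball, with $\chi(0)=1$. Let $S\subset T$ be finite, $t\in T\setminus S$, and $r:=\min\{1,\operatorname{dist}(t,S)\}$. The function $f:=\chi((\cdot-t)/r)$ vanishes on $S$ and satisfies $\|f\|_{H^s}\le Cr^{-\alpha}$. Its restriction to $T$ is orthogonal to $V_S$, so $1=f(t)\le\|f\|_{H^s}\,\sigma(t|S)$. Thus

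$$\min\{1,\operatorname{dist}(t,S)\}^\alpha\le C\sigma(t|S).$$

Now let the paths lie in an RKHS with kernel $k$, scaled as in Theorem 3.1 ii). That theorem gives a design with

$$\sum_j2^j\min\{1,\operatorname{dist}(t,S_j)\}^{2\alpha}\le Ck(t,t).$$

By Lemmas 6.4 and 6.5 for $Z=\mathbb R^d$, there are measures $m_n$ with $\Gamma^\alpha_{m_n}$ bounded on $\{t:k(t,t)\le n\}$. Then $m:=\sum_n2^{-n}m_n$ has the required properties.

*Sufficiency.* First let $K\subset\mathbb R^d$ be compact, and let $m$ be a probability measure on $K$ with $\Gamma_m^\alpha$ bounded on $K$. Monotonicity of $r\mapsto m(B(t,r))$ gives

$$\sum_{l\ge0}2^{-l\alpha}m(B(t,2^{-l}))^{-1/2}\le C\Gamma_m^\alpha(t). \tag{12}$$

Take a sufficiently smooth, compactly supported wavelet basis $(\theta_\lambda)$ with levels $|\lambda|\ge0$, normalized in the supremum norm. Every $f\in H^s(\mathbb R^d)$ has an expansion $\sum_\lambda c_\lambda\theta_\lambda$ with $\sum_\lambda2^{2|\lambda|\alpha}c_\lambda^2\le C\|f\|_{H^s}^2$, see [17]. The supports on each level have bounded overlap, so the series converges uniformly.

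Keep only those $\lambda$ for which $\operatorname{supp}\theta_\lambda$ meets $K$. Let $p_\lambda>0$ be the $m$-measure of the closed $2^{-|\lambda|}$-neighborhood of this support, and put $w_\lambda:=2^{|\lambda|\alpha}\sqrt{p_\lambda}$. By (12), the kernel $\sum_\lambda w_\lambda^{-1}\theta_\lambda\otimes\theta_\lambda$ is bounded on $K$. Let $H$ be its RKHS.

The restriction map $H^s(\mathbb R^d)\to H$ is the composition of three operators: the bounded map $f\mapsto(2^{|\lambda|\alpha}c_\lambda)$ into $\ell_2$, the diagonal operator with entries $2^{-|\lambda|\alpha}\sqrt{w_\lambda}$, and the contraction $(x_\lambda)\mapsto\sum_\lambda x_\lambda w_\lambda^{-1/2}\theta_\lambda$. Hence $H^s(K)\ll H$ follows from

$$\sum_\lambda2^{-|\lambda|\alpha}\sqrt{p_\lambda}<\infty. \tag{13}$$

To prove (13), let $Q$ run through the half-open dyadic cubes of side $2^{-l}$ with $m(Q)>0$, and put $z_l:=\sum_Q\sqrt{m(Q)}<\infty$. Then $\sum_{|\lambda|=l}\sqrt{p_\lambda}\le Cz_l$. Let $3Q$ be the union of $Q$ and its neighbors. It contains $B(t,2^{-l})$ for all $t\in Q$, so the Cauchy–Schwarz inequality gives

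$$z_l^2\le\sum_Q\frac{m(Q)}{\sqrt{m(3Q)}}\,\sum_Q\sqrt{m(3Q)}\le3^dz_l\int\frac{dm(t)}{\sqrt{m(B(t,2^{-l}))}}.$$

By (12), the sum in (13) is at most $C\int\Gamma_m^\alpha\,dm<\infty$.

In the general case, let $K_n$ be the set of points in the Euclidean closure of $T$ with $\Gamma_m^\alpha\le n$. It is compact, since $\Gamma_m^\alpha$ is lower semicontinuous. If $K_n\ne\emptyset$, let $m'$ be the image of $m$ under a Borel nearest point map onto $K_n$. For $t\in K_n$ we have $m'(B(t,2r))\ge m(B(t,r))$, and hence $\Gamma_{m'}^\alpha(t)\le2^\alpha n$. So $X_{|T\cap K_n}$ has its paths in an RKHS with bounded kernel. In the bounded case $T\subset K_n$ for some $n$, and in general we apply Lemma 6.1. ∎

**Proof of Corollary 4.2.** In the first case there is a $\beta<2\alpha$ such that $T$ is a countable union of sets, each of which has $2^{-l}$-nets with $O(2^{l\beta})$ points. By Lemma 6.1 it suffices to treat one such set. Mix the uniform distributions on its nets with weights $1/(l(l+1))$, $l\ge1$. The resulting measure satisfies $m(B(t,2^{-l}))\ge c\,l^{-2}2^{-l\beta}$ on this set, so $\Gamma_m^\alpha$ is finite there.

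Conversely, if an RKHS exists, then by Theorem 4.1 and (2) some finite measure has infinite lower $2\alpha$-density at every point of $T$. By the density theorem for packing measures [16, Chapter 6], $T$ is then a null set for the $2\alpha$-dimensional packing measure. ∎

### 6.6 Proofs for the Examples

**Proof of Example 5.1.** For a Green kernel, the values of $d_X^2$ on a finite set are effective resistances. They therefore satisfy the triangle inequality [14, Chapter 2]. Fix $t_0$ in the connected subset and put $f(x):=\|x-\phi_{t_0}\|^2$. Then $|f(x)-f(y)|\le\|x-y\|^2$ on $\overline T$, and the values $f(\phi_t)$, $t\in T$, cover a non-degenerate interval.

Suppose $m$ is as in Theorem 3.4 iii). Its image $m'$ under $f$ satisfies $m'([f(\phi_t)-r^2,f(\phi_t)+r^2])\ge m(B(\phi_t,r))$. By (2), the finite measure $m'$ has infinite derivative at every point of an interval. This contradicts Lebesgue's differentiation theorem. ∎

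**Proof of Example 5.2.** Attach a grounded vertex to the root, and give the edge leading to $v$ the resistance $a_v^2$. On every finite rooted subtree, $X$ is the free field of this network. Thus $k_X$ is a Green kernel, and $X$ is nondeterministic.

The partial sums formed with any orthonormal system have the same $L_2$-increments as $X$. Conversely, the normalized increments along the edges of a centered process with covariance $k_X$ form an orthonormal system. The assertions now follow from Theorem 3.4 and Corollary 3.6, because every ray is a $d_X$-Cauchy sequence if $k_X$ is bounded. ∎

**Proof of Example 5.3.** We use Theorem 4.1 with $s=d=1$ and $\alpha=1/2$. For $t\in T$ and $\ell_{n+1}\le r<\ell_n$, the natural measure $m_0$ on $T$ satisfies $2^{-n-1}\le m_0(B(t,r))\le3\cdot2^{-n}$. Since $\ell_{n+1}<\ell_n/2$, the function $\Gamma_{m_0}^{1/2}$ is comparable to $\sum_n\sqrt{2^n\ell_n}=\sum_n(n+1)^{-\gamma/2}$. This is finite for $\gamma>2$.

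Conversely, let $\Gamma_m^{1/2}$ be finite on $T$. Then it is bounded on a Borel set $E$ with $m_0(E)\ge1/2$. By Fubini's theorem, the $m_0$-average of $m(B(t,r))$ over $E$ is at most $6\cdot2^{-n}$ for $r<\ell_n$. By Jensen's inequality, the average of $\Gamma_m^{1/2}$ over $E$ is at least a constant multiple of $\sum_n\sqrt{2^n\ell_n}$. Hence $\gamma>2$. ∎

**Proof of Example 5.4.** For $h=|s-t|\in(0,1]$ we have $d_X^2(s,t)=\sum_n2^{1-n}(1-\cos2^nh)$. Splitting the sum at $2^nh=1$ shows $d_X^2(s,t)\le Ch$, and the term with $1\le2^nh<2$ shows $d_X^2(s,t)\ge ch$. For the RKHS of the bounded kernel $\sum_n2^{-n/2}\cos(2^n(s-t))$, a diagonal factorization as in Section 6.5 gives $\|J\|_{\rm HS}^2\le2\sum_n2^{-n/2}<\infty$. ∎
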